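# Order-Optimal Scheduled Nominal Models for Scaled Small-Gain Analysis of LPV Systems with Arbitrarily Fast-Varying Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled small-gain tests replace a delayed state by a nominal model and treat the remainder as an uncertainty driven by the state derivative. For a delay in an interval of radius $\mu$, no time-invariant model makes the $\mathcal L_2$-gain of this remainder smaller than $\mu$. We ask how far the gain can be lowered by $N$ fixed filters whose outputs are weighted by functions of the current delay. When the delay rate is unrestricted, the optimal gain is $\mu\sqrt{\ln N}/N$ up to absolute constants. If the filters may use only $D\ge N$ point delays in total, the optimal squared gain is of order $\mu^2(1/D+\ln N/N^2)$. In contrast, once the rate bound is at least one, the gain is at least of order $\mu/\sqrt N$ for every combination of $N$ point delays and for every causally scheduled linear model with $N$ states. The optimal order is attained by one fixed realization of a random filter bank, simultaneously for all signals and all delay trajectories. We deduce matching worst-case bounds on the number of scheduled weights needed by the small-gain test for unrestricted rates. For a fixed finite rate bound of at least one, our bounds on the optimal gain differ by a factor $\sqrt{\ln N}$.

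## I. Introduction

Robustness analysis begins with a decision about which part of a plant is modeled and which part is covered by a norm bound. For a system with a time-varying delay, the modeled part is an approximation of the delayed state. The gain of the approximation error then limits what a small-gain argument can certify, however accurately the nominal system is analyzed.

Tasoujian, Salavati, Grigoriadis, and Franchek [1] study linear parameter-varying (LPV) systems with a delay $\tau=\tau_n+\eta$, where $|\eta|\le\mu$ and $\dot\tau\le\nu$. They approximate $x(t-\tau)$ by $x(t-\tau_n)$. The error is covered with the bound $\mu\sqrt{\mathscr F(\nu)}$ of Shustin and Fridman [2], in which $1\le\mathscr F\le7/4$. Gu, Zhang, and Xu [3] use the average of the two extreme delayed states, which gives the gain $\mu$ at every rate. Li and Gao [4] treat the discrete-time counterpart. Integral quadratic constraints describe the error more finely while keeping an unscheduled model of the delay [5], [6]. More recently, Talitckii, Tognetti, Seiler, and Peet [7] represent the delay as a parametric uncertainty acting through an infinite-dimensional channel.

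In [1], the delay is a function of the scheduling vector, and in the blood pressure example it is one of the components of that vector. The nominal model of the delayed state could therefore be scheduled too. This raises the question of how small $\mathscr F$ can become when $N$ scheduled weights are allowed. Fixed filters followed by delay-dependent weights are familiar in signal processing through the Farrow structure [8]. The design criteria of [9], [10] for fractional delay filters concern frozen delays, whereas a small-gain test needs a bound over all delay trajectories.

We answer the question, up to absolute constants, for unrestricted delay rates. Interpolation between $N$ delayed states lowers $\mathscr F$ to order $1/N$. No choice of $N$ point delays, and no causally scheduled linear model with $N$ states, improves this order. A bank of $N$ long filters does improve it, to $\ln N/N^2$, and we prove that the logarithm is necessary. To our knowledge, neither the construction nor the matching lower bound was previously available.

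The closest mathematical work concerns Monte Carlo approximation. Recovering a function with square-integrable derivative from $N$ linear measurements has worst-case uniform error of order $N^{-1/2}$. Mathé's random method [11] gives expected error $O(\sqrt{\ln N}/N)$ for each *fixed* function, as shown by Byrenheid, Kunsch, and Nguyen [12]. We borrow that method, its decoupling step, and its combination with a coarse deterministic approximation. The new point is that, when the measurements slide along the signal and the error is integrated over time, one realization works for *all* signals. This includes signals chosen with knowledge of the filters.

The uniformity rests on a maximal inequality for Gaussian Fourier multipliers (Lemma 2). Related estimates are known for smooth multipliers [13] and, with further logarithmic factors, for restricted isometries of random convolutions [14]. Our proof uses Talagrand's transport inequality [15], sequential coupling in the manner of Marton [16], and the idea of bounding selection bias by entropy [17]. The lower bound for filter banks starts from Gaussian averaging, as in Heinrich [18].

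The notation is as follows. The Euclidean norm is $|\cdot|$, and $\mathbf b_j$ is the $j$th coordinate vector. The norms of $\mathcal L_2(\mathbb R)$ and $\mathcal L_2(0,T)$ are $\|\cdot\|_2$ and $\|\cdot\|_T$. We write $a_+=\max\{a,0\}$ and $\chi(t)=(1-|t|)_+$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries.

Section II formulates the problem, proves the lower bounds, and constructs the model. Section III applies the results to the small-gain test and gives an example showing that the resulting counts are sharp. Section IV concludes the paper.

## II. Problem Statement

### A. Scheduled Nominal Models of an Uncertain Delay

Consider the unforced LPV system

$$\dot{\mathbf x}(t)=\mathbf A(\boldsymbol\rho(t))\mathbf x(t)+\mathbf A_\tau(\boldsymbol\rho(t))\mathbf x(t-\tau(t)),\tag{1}$$

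with coefficients that are bounded and continuous in time. Let $J=[\tau_n-\mu,\tau_n+\mu]$, where $0<\mu\le\tau_n$. For $0\le\nu\le\infty$, let $\mathscr T^\nu$ be the set of locally Lipschitz functions $\tau:\mathbb R\to J$ with $\dot\tau\le\nu$ almost everywhere. The value $\nu=\infty$ imposes no rate bound. The admissible pairs $(\boldsymbol\rho,\tau)$ may form any family with $\tau\in\mathscr T^\nu$.

A *nominal model with $N$ branches* has the form

$$(\mathcal M_\tau x)(t)=\sum_{k=1}^N a_k(\tau(t))\,(h_k*x)(t).\tag{2}$$

The weights $a_k:J\to\mathbb R$ are bounded Borel functions. The filters $h_k$ are finite real Borel measures on $[0,\infty)$, so point delays and distributed delays are both allowed. The model *has $D$ taps* if all the $h_k$ are supported on a common set of at most $D$ points. The value $D=\infty$ imposes no restriction.

We also consider *models with $N$ states*,

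$$\dot{\boldsymbol\xi}=\mathbf F(t)\boldsymbol\xi+\mathbf G(t)x(t-\tau_0),\qquad(\mathcal M_\tau x)(t)=\mathbf H(t)\boldsymbol\xi+L(t)x(t-\tau_0).\tag{3}$$

Here $\boldsymbol\xi\in\mathbb R^N$ vanishes before the input starts, and $0\le\tau_0\le\tau_n-\mu$ is fixed. The coefficients are measurable and locally bounded. They may depend arbitrarily on $t$ and on the delay history up to time $t$. Scheduled Padé, Laguerre, and Legendre approximations are of this type.

Both kinds of model act componentwise on vector signals, so they commute with constant scaling matrices. The *error gain* of a model is

$$\varepsilon_\nu(\mathcal M)=\sup_{\tau\in\mathscr T^\nu}\ \sup_{x}\ \frac{\|x(\cdot-\tau(\cdot))-\mathcal M_\tau x\|_2}{\|\dot x\|_2},\tag{4}$$

where $x$ ranges over the nonzero, compactly supported, real functions in $H^1(\mathbb R)$. The quantity that replaces the factor $\mathscr F(\nu)$ of [1], [2] is

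$$\mathscr F_{N,D}(\nu)=\inf_{\mathcal M}\ \varepsilon_\nu(\mathcal M)^2/\mu^2,\tag{5}$$

with the infimum over models (2) with at most $N$ branches and $D$ taps. Our objectives are as follows:

- Bound the error gain from below for all models of a given size.
- Construct models that attain these bounds up to constants.

Scheduling is necessary for any improvement over [3]. If $\mathcal M_\tau$ does not depend on $\tau$, the two constant delays $\tau_n\pm\mu$ give $\|x-x(\cdot-2\mu)\|_2\le2\varepsilon_\nu\|\dot x\|_2$. Slowly varying signals then force $\varepsilon_\nu\ge\mu$.

**Normalization.** Put $t=2\mu s$, $\tilde x(s)=x(2\mu s-\tau_n+\mu)$, and $\tilde\tau(s)=(\tau(t)-\tau_n+\mu)/(2\mu)$. This turns $J$ into $[0,1]$ and preserves the rate bound. The normalized error gain $\tilde\varepsilon$ satisfies

$$\varepsilon_\nu(\mathcal M)^2=4\mu^2\tilde\varepsilon^2.\tag{6}$$

All proofs in this section use these coordinates, with the tildes on signals and delays dropped. The filters become finite measures on $\mathbb R$, and the lower bounds for (2) do not use their causality. The input of (3) becomes $x(t+\sigma_0)$ for some $\sigma_0\ge0$.

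We will need the following known facts. A real random variable $X$ is called $\sigma$-subgaussian if $\mathbb Ee^{sX}\le e^{\sigma^2s^2/2}$ for all real $s$.

**Lemma 1 (Gaussian inequalities [15], [19]).** Let $G$ be a standard Gaussian vector, with law $\gamma$, and let $m\ge2$.

1. If $X_1,\dots,X_m$ are $\sigma$-subgaussian, then $\mathbb E\max_jX_j^2\le C\sigma^2\ln m$. Independence is not required.
2. If $f$ is $\sigma$-Lipschitz, then $f(G)-\mathbb Ef(G)$ is $\sigma$-subgaussian.
3. (Sudakov) If $v_1,\dots,v_m$ have mutual distances at least $\delta$, then $\mathbb E\max_jv_j^{\mathrm T}G\ge c\delta\sqrt{\ln m}$.
4. (Talagrand) If $V$ has density $f$ with respect to $\gamma$, then there is a standard Gaussian vector $U$ with $\mathbb E|V-U|^2\le2\int f\ln f\,d\gamma$.

In part 4 one may take $U^{(l)}=\Phi^{-1}(F_l(V^{(l)}))$, where $\Phi$ is the normal distribution function and $F_l$ is the conditional distribution function of $V^{(l)}$ given the preceding coordinates. This follows from the one-dimensional inequality for the monotone coupling and the chain rule for relative entropy. In particular, the coupling is measurable in any parameter on which $f$ depends measurably.

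### B. $\mathcal L_2$-Gain Analysis of Point-Delay and Finite-Order Models

Define

$$\psi_\nu(N)=\frac1{N+N^2(1-\nu)_+}.$$

The first theorem shows that the usual approximations lose half an order of accuracy when the rate bound reaches one.

**Theorem 1.** Let $0\le\nu\le\infty$.

(a) Every model (2) with $1\le D<\infty$ taps satisfies $\varepsilon_\nu^2\ge\mu^2\psi_\nu(D)/64$. If $\nu\ge1$, it satisfies $\varepsilon_\nu^2\ge\mu^2/(4D)$.

(b) Linear interpolation between $N\ge2$ equally spaced taps spanning $J$ satisfies $\varepsilon_\nu^2\le\mu^2\min\{1/(N-1),\,10\psi_\nu(N)\}$. Hence $\mathscr F_{N,N}(\nu)\asymp\psi_\nu(N)$.

(c) Every model (3) with $N\ge1$ states satisfies $\varepsilon_\nu^2\ge\mu^2\psi_\nu(N)/512$.

*Proof.* Put $\beta=\min\{\nu,1\}$.

(a) Let $w=1/(4D)$ and $x(t)=\chi(t/w)$, so that $\|\dot x\|_2^2=8D$. Outside a set of times of measure at most $2Dw=1/2$, every tap reads zero and the model output vanishes.

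Divide $[0,1]$ into $p=\max\{1,\lceil(1-\beta)/w\rceil\}$ equal intervals. In one of them, with midpoint $t_0$, every tap reads zero on a set of measure at least $1/(2p)$. Set $\tau(t)=t_0+\beta(t-t_0)$ on this interval, and extend $\tau$ continuously by constants.

On the interval we have $|t-\tau(t)|\le w/2$, so $x(t-\tau(t))\ge1/2$. Since $p\le1+4D(1-\beta)$,

$$\tilde\varepsilon^2\ge\frac1{64Dp}\ge\frac{\psi_\nu(D)}{256}.$$

If $\nu\ge1$, then $p=1$ and $x(t-\tau(t))=1$ on $[0,1]$, which gives $\tilde\varepsilon^2\ge1/(16D)$. Both claims follow from (6).

(b) Let $I_mx(t,\theta)$ be the piecewise affine interpolant of $\theta\mapsto x(t-\theta)$ at the nodes $0,1/m,\dots,1$. For $\theta=(i+\vartheta)/m$ with $0\le\vartheta\le1$,

$$x(t-\theta)-I_mx(t,\theta)=\int_0^1K_{m,\theta}(s)\,\dot x(t-s)\,ds.\tag{7}$$

The kernel equals $\vartheta-1$ on $(i/m,\theta)$, equals $\vartheta$ on $(\theta,(i+1)/m)$, and vanishes elsewhere. Thus

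$$\int_0^1K_{m,\theta}^2=\frac{\vartheta(1-\vartheta)}m\le\frac1{4m}.\tag{8}$$

By the Cauchy–Schwarz inequality, the squared error at time $t$ is at most $1/(4m)$ times the integral of $\dot x(\sigma)^2$ over those $\sigma$ with

$$0\le t-\sigma\le1,\qquad|t-\tau(t)-\sigma|\le1/m.$$

For fixed $\sigma$, the set of such $t$ has measure at most $1$. If $\nu<1$, its measure is also at most $2/(m(1-\nu))$, because $t-\tau(t)$ increases at rate at least $1-\nu$. Fubini's theorem gives

$$\tilde\varepsilon^2\le\frac1{4m}\min\Big\{1,\frac2{m(1-\nu)_+}\Big\}.\tag{9}$$

Taking $m=N-1\ge N/2$ proves (b).

(c) Set $\tau(t)=1$ for $t\le0$. This fixes the coefficients of (3) up to time zero. Let $w=1/(8N)$, and let $s_1,\dots,s_{2N}$ be the midpoints of the $2N$ equal subintervals of $[-1/2,0]$. For $\zeta\in\mathbb R^{2N}$, put $x(t)=\sum_j\zeta_j\chi((t-s_j)/w)$. Then $\|\dot x\|_2^2=16N|\zeta|^2$.

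The linear map $\zeta\mapsto\boldsymbol\xi(0)$ has a kernel of dimension at least $N$. The orthogonal projection $P$ onto this kernel therefore has a diagonal entry $P_{jj}\ge1/2$. Choose $\zeta=P\mathbf b_j/|P\mathbf b_j|$. Then $|\zeta|=1$, $\zeta_j^2\ge1/2$, and $\boldsymbol\xi(0)=0$. The input vanishes for $t\ge0$, so the output does too, whatever the future delay.

On $[0,1/4]$, decrease the delay affinely from $1$ to $1/4-s_j$. On $[1/4,1/2]$, increase it at rate $\beta$, and keep it constant afterwards. This delay is admissible. Starting at $t=1/4$, the point $t-\tau(t)$ stays within $w/2$ of $s_j$ for a time at least

$$\min\Big\{\frac14,\frac w{2(1-\beta)}\Big\}\ge\frac1{16(1+N(1-\beta))}.$$

During this time the squared error is at least $1/8$. Hence $\tilde\varepsilon^2\ge\psi_\nu(N)/2048$, and (6) completes the proof. ∎

### C. $\mathcal L_2$-Gain Analysis of Arbitrary Filter Banks

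The preceding lower bounds hide a signal from the model for a long time. Long filters need not permit this, and they call for a different argument.

**Theorem 2.** For $N\ge1$ and $0\le\nu\le\infty$, every model (2) with $N$ branches satisfies

$$\varepsilon_\nu(\mathcal M)^2\ge c\,\mu^2\,\frac{\ln(2+\min\{\nu,N\})}{N^2}.\tag{10}$$

*Proof.* Put $q=2$ if $\nu<16$, and $q=2\lfloor\min\{\nu/16,N\}\rfloor$ otherwise. Then $q$ is even, $2\le q\le2N$, and $\ln q\ge c\ln(2+\min\{\nu,N\})$. Define

$$2p=q\lceil8N/q\rceil\le10N,\qquad m=2p+1,\qquad\theta_j=j/m\quad(0\le j<m).$$

*Step 1: a periodic signal with large errors.* Let $\zeta\in\mathbb R^m$ be standard Gaussian. Let $x$ be the real trigonometric polynomial of period one and degree at most $p$ with $x(-\theta_j)=\zeta_j$. Since $\int_0^1x^2=|\zeta|^2/m$, time translations act orthogonally on $\zeta$. Thus $x$ is a stationary process, and $\mathbb E\int_0^1\dot x^2\le4\pi^2p^2$. Put

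$$e_j(t)=x(t-\theta_j)-\sum_{k=1}^Na_k(\theta_j)(h_k*x)(t).$$

The vector $e(0)$ equals $(I-Q)\zeta$ for a deterministic matrix $Q$ of rank at most $N$. Let $P$ be the orthogonal projection onto $\ker Q$. Then

$$\mathbb E[e(0)\mid P\zeta]=P\zeta,\qquad\sum_j|(I-P)\mathbf b_j|^2\le N.\tag{11}$$

Split the first $2p$ indices into blocks of $q$ consecutive indices. There are at least $8N/q$ blocks, so one block $B$ contributes at most $q/8$ to the sum in (11). At least $q/2$ indices $j\in B$ therefore satisfy $|(I-P)\mathbf b_j|\le1/2$. The corresponding vectors $\pm P\mathbf b_j$ number at least $q$, and their mutual distances are at least $\sqrt2-1$. Jensen's inequality, (11), and Lemma 1(3) give

$$\mathbb E\max_{j\in B}|e_j(0)|\ge\mathbb E\max_{j\in B}|(P\zeta)_j|\ge c\sqrt{\ln q}.$$

By stationarity, $\mathbb E\int_0^1\max_{j\in B}e_j^2\ge c\ln q$. We may thus fix a nonconstant realization of $x$ with

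$$S^2:=\int_0^1\max_{j\in B}e_j(t)^2\,dt\ge c\,\frac{\ln q}{N^2}\int_0^1\dot x^2.\tag{12}$$

*Step 2: an admissible delay.* We find a one-periodic delay whose error has energy at least $S^2/8$ per period. If $\nu<16$, then $B$ has two elements, and one of the two constant delays $\theta_j$ gives energy at least $S^2/2$.

Let $\nu\ge16$. The interpolation formula of M. Riesz [20, Ch. X] writes the derivative of a one-periodic trigonometric polynomial of degree at most $p$ as a fixed linear combination of its translates. The absolute values of the coefficients sum to $2\pi p$. Hence, in the translation-invariant norm that defines $S$, the derivative of $(e_j)_{j\in B}$ has norm at most $2\pi pS$.

Put $\delta=1/(16p)$, and let $j(t)$ be the least maximizing index in (12). For $0\le s\le\delta$,

$$\Big(\int_0^1e_{j(t)}(t+s)^2\,dt\Big)^{1/2}\ge S-2\pi ps\,S\ge S/2.$$

Square this inequality and integrate over $s\in[0,\delta]$. Write $t=t_i:=t_0+2i\delta$ with $0\le t_0<2\delta$. Averaging over $t_0$ shows that some $t_0$ satisfies

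$$\sum_{i=0}^{8p-1}\int_0^\delta e_{j(t_i)}(t_i+s)^2\,ds\ge S^2/8.$$

For all $i\in\mathbb Z$, let $\tau=\theta_{j(t_i)}$ on $[t_i,t_i+\delta]$, and interpolate affinely in the gaps. This delay is one-periodic and satisfies $|\dot\tau|\le q/(m\delta)<8q\le\nu$, as required.

*Step 3: localization.* Let $e$ now denote the periodic error for this delay, and put $x_L(t)=\chi(t/L)x(t)$. The error produced by $x_L$ differs from $\chi(t/L)e(t)$ by $o(\sqrt L)$ in $\mathcal L_2$ as $L\to\infty$. Indeed, the delayed term contributes $O(L^{-1/2})$, and branch $k$ contributes at most

$$\sqrt L\,\|a_k\|_\infty\|x\|_\infty\int\|\chi(\cdot-s/L)-\chi\|_2\,d|h_k|(s).$$

The integral tends to zero by dominated convergence. Also $\|\dot x_L-\chi(\cdot/L)\dot x\|_2=O(L^{-1/2})$. The squared ratio in (4) therefore tends to $\int_0^1e^2/\int_0^1\dot x^2$. Together with (12) and (6), this proves (10). ∎

### D. Order-Optimal Nominal Model Design

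The construction rests on the following maximal inequality. Fix $K\ge2$ and vectors $\alpha_1,\dots,\alpha_K\in\mathbb R^r$ of length at most one. For $f:\mathbb Z_K\to\mathbb C^r$, define the seminorm

$$\|f\|_\alpha^2=\frac1K\sum_{n\in\mathbb Z_K}\max_j|\alpha_j^{\mathrm T}f(n)|^2.$$

Let $\phi_k(n)=e^{2\pi\mathrm ikn/K}$. By Parseval's identity, all $v_1,\dots,v_K\in\mathbb C^r$ satisfy

$$\Big\|\sum_{k=1}^K\phi_kv_k\Big\|_\alpha^2\le\sum_{k=1}^K|v_k|^2.\tag{13}$$

**Lemma 2 (Gaussian multipliers).** If $G_1,\dots,G_K$ are independent standard Gaussian vectors in $\mathbb R^r$, then

$$\mathbb E\sup_{\zeta\in\mathbb R^K,\ |\zeta|\le1}\Big\|\sum_{k=1}^K\zeta_k\phi_kG_k\Big\|_\alpha\le C\sqrt{\ln K}.\tag{14}$$

*Proof.* Fix $\lambda_1\ge\dots\ge\lambda_K\ge0$ and put

$$S_\lambda=\max\Big\|\sum_{i=1}^K\lambda_i\,\omega_i\,\phi_{k(i)}G_{k(i)}\Big\|_\alpha,$$

where the maximum is over permutations $k(\cdot)$ and signs $\omega_i=\pm1$. Steps 1 and 2 show that

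$$\mathbb ES_\lambda\le C|\lambda|\sqrt{\ln K}.\tag{15}$$

*Step 1: the entropy of the selection.* Choose the first maximizer in a fixed ordering. Define the labels $\ell_i=(k(i),\omega_i)$ and the selected vectors $V_i=G_{k(i)}$. We reveal them in the order $\ell_1,V_1,\ell_2,V_2,\dots$, and let $\mathcal G_i$ be the $\sigma$-field generated by $(\ell_{\le i},V_{<i})$.

On the event that $\ell_{\le i}$ has a prescribed value, $V_{\le i}$ coincides with a fixed list of $i$ distinct vectors $G_k$. The probability that this event occurs and $V_{\le i}$ lies in a Borel set $E$ is thus at most $\gamma^{\otimes i}(E)$. Hence $(\ell_{\le i},V_{\le i})$ has a density $f_i\le1$ with respect to counting measure times $\gamma^{\otimes i}$.

Let $g_i\le1$ be the density of $(\ell_{\le i},V_{<i})$, and put $f_0=1$. Evaluate all densities at the realized variables. Their logarithms are integrable, since the reference measures are finite and $|u\ln u|$ is bounded on $[0,1]$.

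The conditional density of $V_i$ given $\mathcal G_i$ is $f_i/g_i$. Its mean relative entropy with respect to $\gamma$ is $H_i=\mathbb E\ln(f_i/g_i)$. The ratio $g_i/f_{i-1}$ is the conditional probability of $\ell_i$ given $(\ell_{<i},V_{<i})$. Since $\ell_i$ takes at most $2K$ values, $\mathbb E\ln(f_{i-1}/g_i)\le\ln(2K)$. Therefore, for every $n\le K$,

$$\sum_{i\le n}H_i=\mathbb E\ln f_n+\sum_{i\le n}\mathbb E\ln\frac{f_{i-1}}{g_i}\le n\ln(2K).$$

The sequence $\lambda_i^2$ is nonincreasing, so summation by parts gives

$$\sum_i\lambda_i^2H_i\le|\lambda|^2\ln(2K).\tag{16}$$

*Step 2: coupling.* Apply Lemma 1(4) to the conditional law of $V_i$ given $\mathcal G_i$. We obtain a measurable function $U_i$ of $(\ell_{\le i},V_{\le i})$ that is standard Gaussian conditionally on $\mathcal G_i$ and satisfies $\mathbb E|V_i-U_i|^2\le2H_i$. The indices $k(i)$ are distinct, so (13) and (16) give

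$$\mathbb E\Big\|\sum_i\lambda_i\omega_i\phi_{k(i)}(V_i-U_i)\Big\|_\alpha^2\le2|\lambda|^2\ln(2K).\tag{17}$$

Next fix $n$ and $j$, and consider the real or imaginary part of

$$\sum_i\lambda_i\omega_i\phi_{k(i)}(n)\,\alpha_j^{\mathrm T}U_i.$$

The first $i-1$ terms and the label $\ell_i$ are $\mathcal G_i$-measurable. Given $\mathcal G_i$, the $i$th term is a centered Gaussian variable with variance at most $\lambda_i^2$. Successive conditioning shows that the sum is $|\lambda|$-subgaussian. Applying Lemma 1(1) for each $n$ and averaging over $n$, we get

$$\mathbb E\Big\|\sum_i\lambda_i\omega_i\phi_{k(i)}U_i\Big\|_\alpha^2\le C|\lambda|^2\ln K.$$

Together with (17), this proves (15).

*Step 3: polynomially many vectors $\lambda$ suffice.* Let $L=\lfloor\log_2K\rfloor+1$. To nonnegative integers $n_0,\dots,n_{L-1}$ with sum at most $3L$, associate the nonincreasing nonnegative vector $\lambda$ given by

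$$\lambda_i^2=\frac1L\sum_{l'=l}^{L-1}2^{-l'}n_{l'}\qquad\text{for }2^l\le i<2^{l+1},\ i\le K.$$

The resulting family $\Lambda$ has at most $\binom{4L}L\le(2K)^4$ members. Each member satisfies $|\lambda|^2\le(2/L)\sum_ln_l\le6$.

Given $|\zeta|\le1$, let $\zeta^*$ be the nonincreasing rearrangement of $(|\zeta_k|)$. Comparing each term with the preceding dyadic block gives $\sum_l2^l(\zeta^*_{2^l})^2\le2$. The integers $n_l=\lceil L2^l(\zeta^*_{2^l})^2\rceil$ therefore sum to at most $3L$, and their vector $\lambda$ satisfies $\lambda_i\ge\zeta_i^*$ for all $i$. So $\zeta$ is a convex combination of signed permutations of $\lambda$, and the supremum in (14) is at most $\max_{\lambda\in\Lambda}S_\lambda$.

By (13), each $S_\lambda$ is a $\sqrt6$-Lipschitz function of $(G_1,\dots,G_K)$. Parts 1 and 2 of Lemma 1 give

$$\mathbb E\max_{\lambda\in\Lambda}S_\lambda\le\max_{\lambda\in\Lambda}\mathbb ES_\lambda+C\sqrt{\ln K},$$

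and (15) completes the proof. ∎

We now use this inequality to compress a family of discrete-time filters. Let $2\le r\le M\le r^2$, and fix vectors $d_0,\dots,d_M\in\mathbb R^M$ of length at most one. For a real sequence $y\in\ell_2(\mathbb Z)$, put $\mathbf y_n=(y(n),\dots,y(n-M+1))^{\mathrm T}$. Define a seminorm on $M\times M$ matrices by

$$\|Q\|_*^2=\sup_{\|y\|_{\ell_2}\le1}\ \frac1M\sum_{n\in\mathbb Z}\max_j|d_j^{\mathrm T}Q\,\mathbf y_n|^2.\tag{18}$$

**Lemma 3 (Compression).** If $W$ is a standard Gaussian $M\times r$ matrix, then

$$\mathbb E\,\|I-r^{-1}WW^{\mathrm T}\|_*\le C\sqrt{(\ln r)/r}.$$

*Proof.* We first decouple as in [11], [12]. Let $W'$ be an independent copy of $W$, and put $Y=(W+W')/\sqrt2$ and $Z=(W-W')/\sqrt2$. These are independent standard Gaussian matrices, and $WW^{\mathrm T}-W'W'^{\mathrm T}=YZ^{\mathrm T}+ZY^{\mathrm T}$. Since $\mathbb EW'W'^{\mathrm T}=rI$, Jensen's inequality gives

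$$\mathbb E\|I-r^{-1}WW^{\mathrm T}\|_*\le\frac2r\,\mathbb E\|YZ^{\mathrm T}\|_*.\tag{19}$$

Put $R=\max_j|Y^{\mathrm T}d_j|$. Each $|Y^{\mathrm T}d_j|$ is a $1$-Lipschitz function of $Y$ with mean at most $\sqrt r$. Lemma 1 and $M\le r^2$ give $\mathbb ER\le C\sqrt r$.

Condition on $Y$, ignoring the trivial case $R=0$. Let $K=2M$, and let the vectors $\alpha_j$ be the vectors $Y^{\mathrm T}d_j/R$, padded with zero vectors. Denote the rows of $Z$ by $Z_0^{\mathrm T},\dots,Z_{M-1}^{\mathrm T}$, so that $Z^{\mathrm T}\mathbf y_n=\sum_sZ_sy(n-s)$.

Split the sum in (18) into the blocks $bM\le n<(b+1)M$, $b\in\mathbb Z$. Block $b$ involves only the entries of $y$ with indices in $[(b-1)M,(b+1)M)$, which we regard as a function on $\mathbb Z_K$. Each entry belongs to two such windows. Hence

$$\|YZ^{\mathrm T}\|_*\le2R\sup_{y:\mathbb Z_K\to\mathbb R,\ |y|\le1}\Big\|\sum_{s=0}^{M-1}Z_s\,y(\cdot-s)\Big\|_\alpha.\tag{20}$$

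By Jensen's inequality, the expected supremum does not decrease when the sum is extended to $0\le s<K$ with new independent standard Gaussian vectors $Z_s$. Let $(Z_s')$ be a further independent copy. The extended sum is the real part of

$$\sum_{s\in\mathbb Z_K}(Z_s+\mathrm iZ_s')\,y(n-s)=\sum_{k=1}^K\hat y_k\,\phi_k(n)\,(G_k+\mathrm iG_k').$$

Here $\hat y$ and $G+\mathrm iG'$ are the unitary discrete Fourier transforms of $y$ and $Z+\mathrm iZ'$. Thus $|\hat y|\le1$, and all the $G_k,G_k'$ are independent standard Gaussian vectors.

Separating the real and imaginary parts of $\hat y$ and of $G+\mathrm iG'$ gives four sums covered by Lemma 2. So the supremum in (20) has conditional expectation at most $C\sqrt{\ln K}\le C\sqrt{\ln r}$. It follows that $\mathbb E\|YZ^{\mathrm T}\|_*\le C\sqrt{r\ln r}$, and (19) finishes the proof. ∎

The main result follows.

**Theorem 3.** Let $N\ge2$ and $N\le D\le\infty$. There is a model (2) with at most $N$ branches and $D$ taps such that

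$$\varepsilon_\infty(\mathcal M)^2\le C\mu^2\Big(\frac1D+\frac{\ln N}{N^2}\Big).\tag{21}$$

Its filters are finite combinations of point delays in $J$, and its weights are continuous and piecewise affine. Moreover, for $N\le\nu\le\infty$,

$$\mathscr F_{N,D}(\nu)\asymp\frac1D+\frac{\ln N}{N^2}.\tag{22}$$

*Proof.* For $N\le4$, Theorem 1(b) gives (21). Let $N\ge5$ and $r=\lfloor(N-1)/2\rfloor$. Let $M$ be the largest multiple of $r$ not exceeding $\min\{r^2,D-1\}$. Then $2\le r\le M\le r^2$ and $M\ge\frac12\min\{r^2,D-1\}$.

Define $\mathbf y(t)\in\mathbb R^M$ by

$$\mathbf y(t)_s=\sqrt M\,\big[x(t-s/M)-x(t-(s+1)/M)\big],\qquad0\le s<M.$$

These are the coefficients of $\dot x(t-\cdot)$ along the orthonormal functions $\sqrt M\,\mathbf 1_{[s/M,(s+1)/M]}$. Since $r$ divides $M$, each kernel $K_{r,j/M}$ in (7) lies in the span of these functions. Let $d(j/M)$ be its coefficient vector. By (8), $|d(j/M)|\le1/(2\sqrt r)$.

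Extend $d(\theta)$ affinely between the nodes $j/M$. Then

$$I_Mx(t,\theta)-I_rx(t,\theta)=d(\theta)^{\mathrm T}\mathbf y(t),\tag{23}$$

because the two sides agree at the nodes and are affine between them.

Apply Lemma 3 with $d_j=2\sqrt r\,d(j/M)$. Fix one matrix $W$ for which $Q=I-r^{-1}WW^{\mathrm T}$ satisfies $\|Q\|_*\le C\sqrt{(\ln r)/r}$. The model is

$$(\mathcal M_\tau x)(t)=I_rx(t,\tau(t))+\frac1r\big[W^{\mathrm T}d(\tau(t))\big]^{\mathrm T}\big[W^{\mathrm T}\mathbf y(t)\big].\tag{24}$$

The first term has $r+1$ branches and the second has $r$, so there are at most $N$ in total. Together they use the $M+1\le D$ taps $j/M$.

By (23), the error is

$$\big[x(t-\tau(t))-I_Mx(t,\tau(t))\big]+d(\tau(t))^{\mathrm T}Q\,\mathbf y(t).$$

By (9), the bracket has norm at most $\|\dot x\|_2/(2\sqrt M)$. Since $d$ is piecewise affine, the second term is bounded pointwise, for every delay, by $\max_j|d_j^{\mathrm T}Q\mathbf y(t)|/(2\sqrt r)$.

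For $0\le u<1/M$, consider the sequence

$$y^u(n)=\sqrt M\,\big[x(u+n/M)-x(u+(n-1)/M)\big].$$

The Cauchy–Schwarz inequality gives $\|y^u\|_{\ell_2}\le\|\dot x\|_2$. Also, $\mathbf y(u+n/M)$ is the vector $\mathbf y^u_n$ associated with $y^u$ in (18). Therefore

$$\int_{\mathbb R}\max_j|d_j^{\mathrm T}Q\mathbf y(t)|^2\,dt=\int_0^{1/M}\sum_{n\in\mathbb Z}\max_j|d_j^{\mathrm T}Q\mathbf y^u_n|^2\,du\le\|Q\|_*^2\,\|\dot x\|_2^2.$$

We conclude that

$$\tilde\varepsilon\le\frac1{2\sqrt M}+\frac{C\sqrt{\ln r}}r,$$

which proves (21) and the upper bound in (22). The lower bound in (22) follows from Theorem 1(a) and Theorem 2. ∎

## III. Example Results and Discussion

### A. Size of the Scaled Small-Gain Test

Let $\nu=\infty$, write $\varepsilon=\varepsilon_\infty(\mathcal M)$, and fix a constant nonsingular scaling $\mathbb X$. With zero initial history, consider the forced true and nominal systems

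$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf A_\tau[\mathbf x(t-\tau(t))+\mathbf v],\qquad\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf A_\tau[\mathcal M_\tau\mathbf x+\mathbf u].\tag{25}$$

Let $\Gamma$ be the gain from $\mathbb X\mathbf v$ to $\mathbb X\dot{\mathbf x}$ in the first system. Let $\Gamma_{\mathcal M}$ be the gain from $\mathbb X\mathbf u$ to $\mathbb X\dot{\mathbf x}$ in the second. Both are taken in the norms $\|\cdot\|_T$, uniformly over $T$ and over the admissible trajectories. We say that the model *passes the test* if

$$\varepsilon<\infty\quad\text{and}\quad\varepsilon\,\Gamma_{\mathcal M}<1.\tag{26}$$

**Theorem 4.** Suppose that the delay rate is unrestricted. Condition (26) implies $\Gamma<\infty$. Moreover, the following hold for every $\kappa\ge2$.

(a) There is one model with at most $C\kappa\sqrt{\ln\kappa}$ branches and $C\kappa^2$ taps that passes the test for every system (1) and every scaling with $\mu\Gamma\le\kappa$.

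(b) The scalar system

$$\dot x(t)=-\frac{8\kappa^2}\mu\,x(t)+\frac\kappa{2\mu}\,x(t-\tau(t)),\qquad\tau\in\mathscr T^\infty,\tag{27}$$

satisfies $\mu\Gamma\le\kappa$. Every model (2) that passes the test for it has at least $c\kappa\sqrt{\ln\kappa}$ branches and at least $c\kappa^2$ taps. Every model (3) that passes has at least $c\kappa^2$ states.

*Proof.* Put $\mathbf e=\mathbf x(\cdot-\tau)-\mathcal M_\tau\mathbf x$. Then

$$\|\mathbb X\mathbf e\|_T\le\varepsilon\|\mathbb X\dot{\mathbf x}\|_T.$$

To see this, continue $\mathbf x$ after time $T$ affinely to zero over an interval whose length tends to infinity. Then apply (4) to each component of $\mathbb X\mathbf x$ and use causality.

The two systems in (25) have the same solution when $\mathbf u=\mathbf v+\mathbf e$. The triangle inequality gives

$$\Gamma\le\frac{\Gamma_{\mathcal M}}{1-\varepsilon\Gamma_{\mathcal M}},\qquad\Gamma_{\mathcal M}\le\frac\Gamma{1-\varepsilon\Gamma},$$

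whenever the respective denominator is positive. The first inequality proves the opening assertion. The second shows that $\varepsilon\Gamma<1/2$ implies (26).

For (a), apply Theorem 3 with $N=\lceil C_1\kappa\sqrt{\ln\kappa}\rceil$ and $D=\lceil C_1\kappa^2\rceil$. A sufficiently large absolute constant $C_1$ gives $\varepsilon<\mu/(2\kappa)$.

For (b), put $a=8\kappa^2/\mu$, $b=\kappa/(2\mu)$, and $f=x(\cdot-\tau)+v$. Squaring $\dot x+ax=bf$ and integrating gives

$$\|\dot x\|_T\le b\|f\|_T,\qquad\|x\|_T\le(b/a)\|f\|_T.$$

On the interval $t-J$, the maximum of $x^2$ is at most its mean plus $2\int_{t-J}|x\dot x|$. Integrating over $0\le t\le T$ yields

$$\|x(\cdot-\tau)\|_T^2\le\|x\|_T^2+4\mu\|x\|_T\|\dot x\|_T\le\Big(\frac1{256\kappa^2}+\frac18\Big)\|f\|_T^2\le\frac14\|f\|_T^2.$$

Hence $\|f\|_T\le2\|v\|_T$, and $\Gamma\le2b=\kappa/\mu$.

Now take any nominal model and the input $u=1$. Then $\dot x(t)=b+O(t)$ as $t\downarrow0$, so $\Gamma_{\mathcal M}\ge b$. Condition (26) therefore forces $\varepsilon^2<4\mu^2/\kappa^2$. Theorem 1 gives the bounds on taps and states. Theorem 2 gives $N^2\ge c\kappa^2\ln(2+N)$. This implies first $N\ge c\kappa$ and then $N\ge c\kappa\sqrt{\ln\kappa}$. ∎

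### B. Comparison of Model Classes

Table I collects the results. In its first column of bounds, the constants may depend on $\nu$.

**Table I.** Order of the smallest error gain $\varepsilon_\nu/\mu$.

| Nominal model | Fixed $0\le\nu<1$ | Fixed $1\le\nu<\infty$ | $N\le\nu\le\infty$ |
|---|---|---|---|
| Unscheduled, as in [1]–[3] | $1$ | $1$ | $1$ |
| $N$ taps | $N^{-1}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $N$ states (lower bound only) | $N^{-1}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $N$ branches | $N^{-1}$ | between $N^{-1}$ and $N^{-1}\sqrt{\ln N}$ | $N^{-1}\sqrt{\ln N}$ |

**Remark 1.** In [1], [2], removing the rate bound increases $\mathscr F$ by a factor of at most $7/4$. For optimal scheduled models, the ratio of the value at $\nu=\infty$ to the value at $\nu=0$ is unbounded. It is of order $N$ for $N$ taps and of order $\ln N$ for $N$ branches.

**Remark 2.** The number of branches counts the signals that are multiplied by a delay-dependent weight. It does not count memory. By (22), the optimal order for unrestricted rates requires $D\ge cN^2/\ln N$ taps, and the model (24) attains it with taps of that order. The nominal gain $\Gamma_{\mathcal M}$ must still be bounded by some other method, and we make no claim about the size of a linear matrix inequality that does so. The constants have not been optimized, and the existence proof for $W$ is probabilistic.

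## IV. Conclusion

For delays with unrestricted rate, $N$ scheduled branches built from $D\ge N$ point delays lower the small-gain factor $\mathscr F$ to order $1/D+\ln N/N^2$, and no such model does better. Models with $N$ point delays or $N$ states cannot go below order $1/N$ once the rate bound reaches one. For unrestricted rates and systems with $\mu\Gamma\le\kappa$, the small-gain test thus needs, in the worst case, on the order of $\kappa\sqrt{\ln\kappa}$ scheduled weights, against $\kappa^2$ for interpolation. It remains open whether the logarithm can be removed for a fixed finite rate bound $\nu\ge1$, and whether an explicit filter bank attains the optimal order.
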